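# Analysis of Hierarchical AoII among Many Content-Aware Sources: Limiting Stability Region and Hidden Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical Age of Incorrect Information (AoII) of Xu et al. grows exponentially after an update is lost, so its average can be infinite. In their collision model, the source of interest stays silent while the monitor is correct, but its contender does not. We ask what happens to stability when every source behaves this way. We consider $M$ identical sources with exponential transmission times and sampling rates of order $1/M$, where the last remaining update of a collision can be decoded. We find in closed form the limiting region of growth constants with finite average AoII, up to its boundary and at all but one load. We also find the equilibrium selected by the stationary distribution and the limit law of the AoII, again at all but one load. Stability is decided by the saturated channel and by the most congested equilibrium, even when that equilibrium is exponentially unlikely. As a result, the AoII can converge in distribution to a law with finite mean while its average is infinite for every large $M$. As the content-change probability $p$ tends to zero, this happens for suitable growth constants at every normalized load from about $\ln(1/p)$ to about $\ln^2(1/p)/(4\ln\ln(1/p))$.

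## I. Introduction

The Age of Information charges a monitor for the time since its last update was generated, whether or not the source has changed. The Age of Incorrect Information (AoII) [2] charges only while the monitor is wrong. Xu, Li, Zhang, Song and Xu [1] introduced a hierarchical AoII that is zero, linear or exponential according to the severity of the system state. They compute its average with Stochastic Hybrid Systems (SHSs) [3], [4], and give conditions for it to be finite with one or two sources.

Their collision model contains an asymmetry. The source of interest withholds an unchanged sample when the monitor is correct, whereas the contender sends every sample. This suggests a question: *how much stability is gained if the contenders are content-aware too?* Silence can reduce the traffic to a fraction $p$ of its value, so one may expect a large gain. But silence also couples the sources, because a source that loses an update starts sending every sample and causes further losses.

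Several parts of this picture are known.

- Yates and Kaul [5] analyze linear age over an unslotted channel with content-blind sources.
- Linear AoII under slotted random access is studied in [6] without feedback, and in [7] with a fixed approximate success probability. Chiariotti et al. [8] treat finitely many sources that are silent while matched. They observe numerically that the best peak AoII lies close to congestion collapse.
- The bistability of slotted ALOHA is classical [9], as are its large fluctuations [10], [11]. Yavascan and Uysal [12] give an integral test for the equilibrium selected by threshold-ALOHA and evaluate the linear age there. A different failure of mean-field analysis, for exponential backoff, is shown in [13].

Our problem differs from these in two ways.

1) With exponential growth, the selected equilibrium no longer decides whether the average is finite. The reason is akin to Kifer's results [14] on principal eigenvalues of diffusions with small noise, where attractors count regardless of their stationary weight.

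2) The number of overlapping transmissions is a fast, unbounded process that changes the growth rate. It produces a second stability constraint that comes from no equilibrium.

Our contributions, all for the model and scaling of Section II, are as follows.

- Theorem 1 gives the limiting stability region in closed form, apart from its boundary and one load.
- Theorem 2 gives the exponential profile of the stationary backlog. It shows that the selected equilibrium switches at a unique load $a_*$ when $p<1/(1+e^2)$.
- Theorem 3 gives the limit law of the AoII at loads other than $a_*$, and the limiting average inside the stability region.
- Corollaries 1 and 2 exhibit *hidden instability*, in which the limit law has a finite mean but every large network has an infinite one. They also answer the question above. For equal growth constants and small $p$, silence raises the best admissible constant only by a factor of order $\ln(1/p)$.

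## II. System Model

### A. Model Assumptions

There are $M\ge2$ sources, sampled by independent Poisson processes of rate $\lambda$. A sample changes the content with probability $p\in(0,1]$, and $q=1-p$. Content never returns to an earlier value. Transmission times are exponential with rate $\mu$, and a new sample preempts its own source's transmission. Feedback is instantaneous and error-free.

We use collision case 1) of [1]: an update is decoded if and only if no other source is transmitting when it finishes.

Every source follows the rules of the source of interest in [1]. It is correct and silent ($\mathsf c$), sending its first changed update ($\mathsf m$), sending an urgent update ($\mathsf u$), or in error and silent ($\mathsf e$). We call a source *mismatched* if it is not in $\mathsf c$.

**Table I. Transitions of one source**

| Transition | Rate | Condition |
|---|---|---|
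| $\mathsf c\to\mathsf m$, $\mathsf m\to\mathsf u$ | $p\lambda$ | none |
| $\mathsf e\to\mathsf u$ | $\lambda$ | none |
| $\mathsf m,\mathsf u\to\mathsf c$ | $\mu$ | no other source is transmitting |
| $\mathsf m,\mathsf u\to\mathsf e$ | $\mu$ | another source is transmitting |

When $p=1$, every sample is sent and the contenders are content-blind.

### B. Basic Settings of the AoII

Fix a tagged source and call the others contenders. Its AoII follows Hierarchy Scheme 3 of [1]. It is zero in $\mathsf c$, and otherwise

$$
\dot x=\begin{cases}1&\text{in }\mathsf m,\\ k_1x&\text{in }\mathsf e,\text{ and in }\mathsf u\text{ with no contender transmitting},\\ k_2x&\text{in }\mathsf u\text{ with a contender transmitting}.\end{cases}\tag{1}
$$

The process regenerates whenever all sources are in $\mathsf c$. Let $x_M$ have its stationary law, so that the average AoII is $\mathrm E[x_M]\in(0,\infty]$. We let $M\to\infty$ with

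$$
\lambda=a\mu/M,\qquad k_1=\kappa\lambda,\qquad k_2=k_1+\theta\mu,\tag{2}
$$

where $p$, the load $a>0$, $\kappa>0$ and $\theta\ge0$ are fixed. On these scales, a wait for a sample or a collision multiplies $x$ by a factor of order one. We choose the time unit so that $\mu=1$.

### C. Equilibria of the Network

When a fraction $y$ of the sources is mismatched, put

$$
\alpha=pa(1-y),\qquad \beta=ay,\qquad g=\alpha+\beta,\qquad b(y)=\alpha-ge^{-g}.\tag{3}
$$

Here $\alpha$ is the rate of new mismatches, $\beta$ is the rate of retries, and $g=g(y)$ is the traffic. We call the zeros of $b$ *equilibria*. Note that $b(0)>0>b(1)$. The equilibrium traffic values are the roots of

$$
A(g):=g+\frac qp\,ge^{-g}=a.\tag{4}
$$

Indeed, $b=(p/q)(a-A(g))$ for $p<1$, and $g=a$ for $p=1$.

Let $p_0=1/(1+e^2)$. Since $A'(g)=1-(q/p)(g-1)e^{-g}$, the equilibrium is unique if $p\ge p_0$. If $p<p_0$, then $A$ has a local maximum value $a_2$ followed by a local minimum value $a_1<a_2$. There are then three equilibria $y_-<y_0<y_+$ for $a_1<a<a_2$, two at the endpoints, and one otherwise.

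In all cases, $y_-$ and $y_+$ denote the smallest and largest equilibria, and $g_\pm=g(y_\pm)$. Unless $a=a_1$, the function $b$ changes sign from positive to negative at $y_+$. The restrictions $a\ne a_1$ and $a\ne a_*$ used below are void when $p\ge p_0$.

## III. SHSs Analysis: The Stability Region

### A. SHSs Formulation

Let $n$ contenders be mismatched, of which $j$ are transmitting, and write $y=n/M$. Growth is exponential on

$$
\mathbb Q_M=\{(\omega,n,j):\omega\in\{\mathsf e,\mathsf u\},\ 0\le j\le n\le M-1\}\setminus\{(\mathsf e,M-1,0)\}.
$$

No transition enters the omitted state. The contenders move as follows:

$$
(n,j)\to\begin{cases}(n+1,j+1)&\text{at rate }pa(M-1-n)/M,\\ (n,j+1)&\text{at rate }a(n-j)/M,\\ (n,j-1)&\text{at rate }j.\end{cases}\tag{5}
$$

If $\omega=\mathsf e$ and $j=1$, the last transition is a success and leads to $(n-1,0)$ instead. The tagged source moves from $\mathsf e$ to $\mathsf u$ at rate $a/M$. From $\mathsf u$, at rate $1$, it moves to $\mathsf e$ if $j\ge1$ and leaves $\mathbb Q_M$ if $j=0$.

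Let $\mathcal A$ be the generator of this killed chain plus the diagonal matrix of growth rates $\kappa a/M+\theta\mathbf 1\{\omega=\mathsf u,\,j\ge1\}$. Then

$$h=\int_0^\infty e^{t\mathcal A}\mathbf 1\,dt$$

is the expected area under $x$ until the next success, starting from $x=1$.

Mismatch episodes of the tagged source begin at rate $\nu=p\lambda\Pr[\mathsf c]\le pa/M$. Each starts with a stay in $\mathsf m$ of length $\xi\sim\mathrm{Exp}(1+p\lambda)$. This stay ends with $x=\xi$ in a state $Z\in\mathbb Q_M\cup\{\mathsf c\}$. Functions on $\mathbb Q_M$ are set to zero at $\mathsf c$. Writing $\mathrm E^0$ for the average over episodes, Campbell's formula gives, for $r>0$,

$$
\mathrm E[x_M^r]=\nu\,\mathrm E^0\Big[\frac{\xi^{r+1}}{r+1}+\xi^rh_r(Z)\Big].\tag{6}
$$

Here $h_r$ is $h$ with $(\kappa,\theta)$ replaced by $(r\kappa,r\theta)$.

### B. Generator and Test Functions

The first lemma is the standard comparison principle for matrices with nonnegative off-diagonal entries.

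**Lemma 1.** *Let $W$ be a real function on $\mathbb Q_M$.*

*(i) If $W>0$ and $\mathcal AW\le-\varepsilon<0$, then $h\le W/\varepsilon$.*

*(ii) If $W$ has a positive entry and $\mathcal AW\ge0$ wherever $W>0$, then $\mathrm E[x_M]=\infty$.*

For $g>0$ and $0\le\theta<2$, define

$$
S(g,\theta)=\sum_{i\ge1}\frac{(i+1)\,g^i}{i!\,(i+1-\theta)}.\tag{7}
$$

Let $\bar\theta(g)$ be the unique root in $(1,2)$ of $(\theta-1)S(g,\theta)=1$. For $\theta<\bar\theta(g)$, set

$$
K(g,\theta)=1-\frac{1}{1-\theta+1/S(g,\theta)}.\tag{8}
$$

Since $S$ increases in both arguments, $\bar\theta$ is decreasing and $K$ is strictly decreasing in both arguments. Also, $K(g,0)=e^{-g}$.

The next lemma uses the perturbed test function method [15] to reduce $\mathcal A$ to the first-order operator

$$
\mathcal L\varphi(y)=b(y)\varphi'(y)+a\big[\kappa-K(g(y),\theta)\big]\varphi(y).\tag{9}
$$

**Lemma 2.** *Let $\theta<\bar\theta(a)$ and $\max(0,\theta-1)<\gamma<1$. There are positive functions $\psi_g(j)=O((1+j)^\gamma)$ with the following property. For every $\varphi\in C^2[0,1]$ and $\delta\in\mathbb R$, there are functions $W$ on $\mathbb Q_M$ such that, uniformly as $M\to\infty$ and with $g=g(y)$,*

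$$
\begin{aligned}
W(\mathsf e,n,j)&=\varphi(y)+o(1),\\
W(\mathsf u,n,j)&=\varphi(y)\psi_g(j)+\delta\big(1+\theta\psi_g(j)\big),\\
M\,\mathcal AW(\mathsf e,n,j)&=\mathcal L\varphi(y)+a\delta\big[1+\theta(1-K(g,\theta))\big]+o(1),\\
\mathcal AW(\mathsf u,n,j)&=-\delta+o(1).
\end{aligned}\tag{10}
$$

The two lemmas are proved in Appendices A and B.

### C. Stability Conditions

**Theorem 1.** *Under the scaling (2), the following hold.*

*(i) If $\theta<\bar\theta(a)$ and $\kappa<K(g_+,\theta)$, then $\limsup_M\mathrm E[x_M]<\infty$.*

*(ii) If $\theta<\bar\theta(a)$, $\kappa>K(g_+,\theta)$ and $a\ne a_1$, then $\mathrm E[x_M]=\infty$ for all large $M$.*

*(iii) If $\theta>\bar\theta(a)$, then $\mathrm E[x_M]=\infty$ for all large $M$.*

The proof is in Appendix C. By (6), it also applies to $\mathrm E[x_M^r]$, with $(r\kappa,r\theta)$ in place of $(\kappa,\theta)$.

*Remark 1.* For $k_1=k_2$, the critical growth constant is asymptotically $\lambda e^{-g_+}$. When $p<p_0$, it jumps down at $a_1$, where the congested equilibrium first appears.

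*Remark 2.* The bound $\bar\theta(a)$ does not involve $p$. No contender can succeed while the tagged source transmits. One very long transmission therefore makes all contenders mismatched, and they then send every sample. For $\theta>\bar\theta(a)$, such transmissions alone make the average infinite.

## IV. SHSs Analysis: The Stationary Regime

### A. Selection of the Equilibrium

Let $N$ and $T$ be the stationary numbers of mismatched and transmitting sources in the whole network. For $s>-1$, put

$$
H(s,g)=g\int_0^1v^se^{-g(1-v)}dv.\tag{11}
$$

For $0<y<1$, the equation $H(s,g-s)=\beta/g$ has a unique root $s(y)\in(-1,\alpha)$, as shown in Appendix D. Define

$$
z(y)=1-\frac{s(y)}{\alpha},\qquad V(y)=\int_{1/2}^y\ln z(v)\,dv.\tag{12}
$$

**Theorem 2.** *(i) Uniformly for $n/M$ and $n'/M$ in compact subsets of $(0,1)$,*

$$
\frac1M\ln\frac{\Pr[N=n']}{\Pr[N=n]}=V(n/M)-V(n'/M)+o(1).\tag{13}
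$$

*(ii) If $p<p_0$, then $I(a)=V(y_+)-V(y_-)$ is strictly decreasing on $[a_1,a_2]$ and has a unique zero $a_*\in(a_1,a_2)$.*

*(iii) Let $a\ne a_*$. Put $y_*=y_-$ if $p<p_0$ and $a<a_*$, and $y_*=y_+$ otherwise. Let $g_*=g(y_*)$. Then $N/M\to y_*$ in probability, and $T$ converges in distribution to $\mathrm{Poisson}(g_*)$.*

The proof is in Appendix D. Part (ii) is an unslotted counterpart of the integral test in [12].

### B. Average AoII and Hidden Instability

**Theorem 3.** *Let $a\ne a_*$. Then $x_M$ converges in distribution to a finite random variable $X$. If $\theta<\bar\theta(g_*)$ and $\kappa<K(g_*,\theta)$, then*

$$
\mathrm E[X]=\frac{g_*e^{-g_*}(1-e^{-g_*})}{a\,\big[K(g_*,\theta)-\kappa\big]}.\tag{14}
$$

*Under the stronger hypotheses of Theorem 1(i), $\mathrm E[x_M]$ converges to (14).*

The proof is in Appendix E, where (24) identifies the law of $X$. Combining Theorems 1 and 3 gives the following.

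**Corollary 1.** *Suppose that one of these conditions holds:*

*(A) $p<p_0$, $a_1<a<a_*$, $\theta<\bar\theta(a)$ and $K(g_+,\theta)<\kappa<K(g_-,\theta)$;*

*(B) $a\ne a_*$, $\bar\theta(a)<\theta<\bar\theta(g_*)$ and $\kappa<K(g_*,\theta)$.*

*Then $X$ has the finite mean (14), but $\mathrm E[x_M]=\infty$ for all large $M$.*

Case (A) occurs at every $a\in(a_1,a_*)$: take $\theta=0$ and $e^{-g_+}<\kappa<e^{-g_-}$.

Case (B) occurs even when the equilibrium is unique. Fix $a$, $\theta\in(\bar\theta(a),2)$ and $\kappa<1$, and let $p\to0$. Then (4) eventually has a single root, which tends to zero. Hence $\bar\theta(g_*)\to2$ and $K(g_*,\theta)\to1$.

### C. Rarely Changing Content

For $k_1=k_2=k$, the limiting critical value of $Mk$ is $ae^{-g_+}$. Formula (14) would suggest $ae^{-g_*}$ instead.

**Corollary 2.** *Let $p\to0$ and $L=\ln(1/p)$. Then*

$$
a_1=L+\ln L+1+o(1),\qquad a_*=(1+o(1))\frac{L^2}{4\ln L}.\tag{15}
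$$

*Moreover,*

$$
\sup_{a<a_1}ae^{-g_+}=a_1-o(1),\qquad \sup_{a>a_1}ae^{-g_+}\sim p,\qquad \sup_{a<a_*}ae^{-g_*}\sim a_*.
$$

The derivation is in Appendix F. For $p=1$, the best value is $\max_a ae^{-a}=1/e$. Silence thus raises it from $1/e$ to about $\ln(1/p)$. An analysis at the selected equilibrium overstates this gain by the unbounded factor $L/(4\ln L)$.

## V. Numerical Results

Table II evaluates the limiting formulas for $\theta=0$. No simulation is involved.

**Table II. The jump of the critical $\kappa$ at $a_1$**

| $p$ | $a_1$ | $a_2$ | Critical $\kappa$ as $a\uparrow a_1$ | Critical $\kappa$ as $a\downarrow a_1$ |
|---|---|---|---|---|
| 0.10 | 4.33 | 4.51 | 0.360 | 0.0629 |
| 0.05 | 5.39 | 8.07 | 0.678 | 0.0172 |
| 0.01 | 7.44 | 37.4 | 0.923 | 0.00192 |

For example, take $p=0.05$ and $\kappa=0.1$. Just below $a_1$, the average AoII converges to about $0.027$. Just above $a_1$, the limit law still has mean about $0.027$, but the average is infinite in every sufficiently large network.

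## VI. Discussions and Conclusions

When all sources are content-aware, the mean-field value (14) is asymptotically exact inside the region of Theorem 1(i). Outside that region it can remain small while the true average is infinite. Growth constants should therefore be checked against the largest root of (4) and against the saturated traffic $a$.

Our results are asymptotic, and we give no explicit network size beyond which they apply. We do not treat the boundary of the region, the load $a_1$ in Theorem 1(ii), or the load $a_*$ in Theorems 2(iii) and 3. Unequal sources and collision case 2) of [1] are also not covered.

## Appendix A. Proof of Lemma 1

For (i), note that $\varepsilon\int_0^te^{v\mathcal A}\mathbf 1\,dv\le W-e^{t\mathcal A}W\le W$, and let $t\to\infty$.

For (ii), we first check that $\mathcal A$ is irreducible. Every state leads to $(\mathsf e,0,0)$: the tagged transmission, if any, fails in a collision, the contenders finish, and those in error retry one at a time.

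Conversely, from $(\mathsf e,0,0)$, a sequence of $n$ new mismatches and $n-j$ failures reaches $(\mathsf e,n,j)$ for $j\ge1$. A success from $(\mathsf e,n+1,1)$ reaches $(\mathsf e,n,0)$. Each $(\mathsf u,n,j)$ is reached from $(\mathsf e,n,j)$, except $(\mathsf u,M-1,0)$, which is reached from $(\mathsf u,M-1,1)$.

Since $h\ge e^{\mathcal A}h$ and $e^{\mathcal A}$ has positive entries, $h$ is finite everywhere or nowhere. Suppose it is finite, so that $\mathcal Ah=-\mathbf 1$. Let $W/h$ attain its maximum $c>0$ at $\zeta$. Then $W\le ch$ with equality at $\zeta$, so

$$\mathcal AW(\zeta)\le c\,\mathcal Ah(\zeta)<0.$$

This contradicts the hypothesis. Hence $h\equiv\infty$, and (6) gives the claim. ∎

## Appendix B. Proof of Lemma 2

*1) The channel at fixed traffic.* Write $\Delta f(j)=f(j+1)-f(j)$, $\mathbf 1_0=\mathbf 1\{j=0\}$ and $\mathbf 1_+=1-\mathbf 1_0$. The M/M/∞ generator is

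$$G_gf(j)=g\Delta f(j)-j\Delta f(j-1).$$

Its stationary law is $\mathrm{Poisson}(g)$, and $\langle f\rangle$ denotes the mean under this law. For $s>-1$, define

$$
d_{s,g}(j)=\int_0^1v^s(1-v)^je^{-g(1-v)}dv,\qquad f_{s,g}(j)=\sum_{i<j}d_{s,g}(i).
$$

The Beta integral gives $0<d(j)=O((1+j)^{-1-s})$. Also $|\partial_gd|\le d$. Integration by parts gives

$$G_gd(j)=-\int_0^1v^{s+1}\,\partial_v\big[(1-v)^je^{-g(1-v)}\big]dv=(s+1)d(j)-\mathbf 1_0(j).$$

Since $\Delta G_g=(G_g-1)\Delta$, the function $(G_g-s)f$ has increments $-\mathbf 1_0$. Its value at $0$ is $gd(0)=H(s,g)$. Therefore

$$
(G_g-s)f_{s,g}=H(s,g)-\mathbf 1_+.\tag{16}
$$

For $J\sim\mathrm{Poisson}(g)$, we have $\sum_i\Pr[J>i](1-v)^i=(1-e^{-gv})/v$. Expanding $e^{gv}$ then gives

$$
e^gH(s,g)=\sum_{i\ge1}\frac{i\,g^i}{i!\,(i+s)},\qquad e^g\langle f_{s,g}\rangle=\sum_{i\ge1}\frac{g^i}{i!\,(i+s)}.\tag{17}
$$

Now take $s=1-\theta$, $\hat f=H+f_{s,g}$ and $D_g=G_g+\theta\mathbf 1_+-1=G_g-s-\theta\mathbf 1_0$. For every $\theta<2$, (16) and (17) give

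$$
D_g\hat f=(\theta H-1)\mathbf 1_+,\qquad e^g\langle\hat f\rangle=S,\qquad e^g(1-\theta H)=1+(1-\theta)S.\tag{18}
$$

If $\theta<\bar\theta(a)$, the last quantity is positive for all $g\le a$. Put $\psi_g=\hat f/(1-\theta H)$. Then

$$
D_g\psi_g=-\mathbf 1_+,\qquad D_g(1+\theta\psi_g)=-1,\qquad \langle\psi_g\rangle=1-K(g,\theta).\tag{19}
$$

*2) An error estimate.* Call $F(y,j)$ *regular* if, uniformly in $y\in[0,1]$,

$$F,\ \partial_yF=O((1+j)^\gamma),\qquad \Delta F=O((1+j)^{\gamma-1}).$$

The total upward rate in (5) differs from $g(y)$ by $O((1+j)/M)$. The variable $y$ moves by $\pm1/M$ at a bounded rate. Thus the transitions (5) act on a regular $F$ as

$$
G_{g(y)}F(y,\cdot)(j)+O\big((1+j)^\gamma/M\big).\tag{20}
$$

Since $j<M$, both this error and $F/M$ are uniformly $O(M^{\gamma-1})=o(1)$.

*3) Construction of $W$.* Let $U(y,j)$ be the right side of the second line of (10). It is regular by the bounds on $d$. Put

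$$R(y,j)=\varphi'(y)\big(\alpha-\mathbf 1\{j=1\}\big)+a\big(U(y,j)+(\kappa-1)\varphi(y)\big).$$

Define $w$ by $w(y,0)=0$ and

$$\Delta w(y,j)=\sum_{i\ge1}\frac{g^{i-1}j!}{(j+i)!}\big(R(y,j+i)-\langle R\rangle\big).$$

Substitution gives $G_gw=\langle R\rangle-R$. Both $R$ and $\partial_yR$ are $O((1+j)^\gamma)$, and $j!/(j+i)!\le1/((j+1)\,i!)$. Hence $\Delta w$ and $\partial_y\Delta w$ are $O((1+j)^{\gamma-1})$, so $w$ is regular.

Set $W(\mathsf u,n,j)=U(y,j)$ and $W(\mathsf e,n,j)=\varphi(y)+w(y,j)/M$. By (19), (20) and Taylor's formula for $\varphi$,

$$
\begin{aligned}
\mathcal AW(\mathsf u,n,j)&=D_gU+\varphi\mathbf 1_++o(1)=-\delta+o(1),\\
M\mathcal AW(\mathsf e,n,j)&=R+G_gw+o(1)=\langle R\rangle+o(1).
\end{aligned}
$$

Finally, $\langle\mathbf 1\{j=1\}\rangle=ge^{-g}$ and (19) show that $\langle R\rangle$ is the expression in (10). ∎

## Appendix C. Proof of Theorem 1

*Part (i).* By monotonicity and continuity of $K$, there is $y_1\in(y_+,1)$ such that $\kappa<K(g(y),\theta)$ on $[0,y_1]$. Let $\varphi(y)=\exp\big(C(y-y_+)_+^3\big)$, where $(\cdot)_+$ is the positive part. Then

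$$\mathcal L\varphi/\varphi=3C(y-y_+)_+^2\,b(y)+a\big[\kappa-K(g(y),\theta)\big].$$

This is negative on $[0,y_1]$. For large $C$ it is also negative on $[y_1,1]$, where $b$ is negative and bounded away from zero.

Apply Lemma 2 with a small $\delta>0$. For some $c>0$ and all large $M$,

$$
W>0,\qquad \mathcal AW\le-c/M\ \text{ on }\mathsf e\text{-states},\qquad \mathcal AW\le-c\ \text{ on }\mathsf u\text{-states}.\tag{21}
$$

Lemma 1 gives $h\le MW/c$. The function $W$ is bounded on $\mathsf e$-states and is $O(M^\gamma)$ on $\mathsf u$-states. Given $\xi$, the state $Z$ is a $\mathsf u$-state with probability $p\lambda/(1+p\lambda)=O(1/M)$. Hence $\mathrm E^0[\xi^rW(Z)]=O(1)$ for every $r>0$. Since $\nu=O(1/M)$, (6) is bounded.

*Part (ii).* Since $a\ne a_1$, we can choose $\varepsilon>0$ such that

$$\kappa>K(g(y),\theta)\quad\text{and}\quad (y-y_+)b(y)<0\qquad\text{for }0<|y-y_+|\le\varepsilon.$$

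Take $\varphi(y)=\varepsilon^2-(y-y_+)^2$. On $\{\varphi\ge0\}$, the two terms of (9) are nonnegative and never vanish together. Thus $\mathcal L\varphi\ge c>0$ on a neighborhood of $\{\varphi\ge0\}$.

Apply Lemma 2 with $\delta<0$ close to zero. For large $M$, we have $W>0$ only at states with $y$ in that neighborhood, and $\mathcal AW>0$ at all such states. Also $W(\mathsf e,n,1)>0$ for $n/M$ near $y_+$. Lemma 1(ii) applies.

*Part (iii).* The AoII is pathwise nondecreasing in $\theta$, so we may assume $\theta<2$. Take $g=a$ in (18), so that $\theta H>1$. Choose $0<\delta<H-1/\theta$. Set $W(\mathsf u,M-1,j)=\hat f(j)-\delta>0$, and $W=0$ elsewhere.

From these states $n$ cannot change, and $j$ increases at rate $a-a(1+j)/M$. As in (20),

$$\mathcal AW(\mathsf u,M-1,j)=D_a(\hat f-\delta)+o(1)=(\theta H-1-\delta\theta)\mathbf 1_++\delta+o(1)>0.$$

Lemma 1(ii) applies again. ∎

## Appendix D. Proof of Theorem 2

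*1) The function $z$.* Let $\Phi=1-H$, so that the equation for $s(y)$ reads $\Phi(s,g-s)=\alpha/g$. Let $\tau\sim\mathrm{Exp}(1)$. From (17), and from integration by parts in (11),

$$
\Phi(s,g)=e^{-g}\Big[1+\sum_{i\ge1}\frac{s\,g^i}{i!\,(i+s)}\Big],\qquad 
\Phi(s,g)=\mathrm E\,e^{-g(1-e^{-\tau/s})}\quad(s>0).\tag{22}
$$

Consider $\Phi(s,g-s)$ as a function of $s$. On $(-1,0]$, the bracket increases from $-\infty$ to $1$, and the exponential factor also increases. On $(0,\alpha]$, the second formula is increasing. Thus the function is strictly increasing once it is positive. Moreover,

$$\Phi(\alpha,\beta)>\mathrm E\,e^{-\beta\tau/\alpha}=\alpha/g.$$

The root therefore exists, is unique, and is continuous in $(a,y)$. Since $\Phi(0,g)=e^{-g}$, the root has the sign of $b$. Hence $V'=\ln z$ has the sign of $-b$.

At fixed $y$, $z$ is strictly decreasing in $a$. To see this, multiply $a$ by $c>1$. Then $\alpha$ and $g$ are multiplied by $c$, and $\alpha/g$ is unchanged. Let $s$ be the old root. If $cs>-1$, then

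$$\Phi(cs,c(g-s))<\Phi(s,g-s).$$

For $s\le0$ this follows from the first formula in (22). For $s>0$ it follows from the second, because $c(1-e^{-\tau/(cs)})$ increases in $c$. So the new root exceeds $cs$, which is also true if $cs\le-1$. By (12), $z$ decreases.

*2) Part (i).* The pair $(N,T)$ is a Markov chain. With $\alpha_n=\alpha(n/M)$ and $\beta_n(j)=a(n-j)/M$, it moves from $(n,j)$ to $(n+1,j+1)$ at rate $\alpha_n$, and to $(n,j+1)$ at rate $\beta_n(j)$. At rate $j$, it moves to $(n,j-1)$ if $j\ge2$, and to $(n-1,0)$ if $j=1$.

Write $\pi_n(j)=\Pr[N=n,T=j]$. Balance across the cut between levels $n$ and $n+1$ gives

$$
\alpha_n\Pr[N=n]=\pi_{n+1}(1).\tag{23}
$$

For a function $\chi$, define the weighted upward flow $F_n(\chi)=\alpha_{n-1}\sum_j\pi_{n-1}(j)\chi(j+1)$, and put

$$B_n\chi(j)=\beta_n(j)\Delta\chi(j)+j\big[\chi(j-1)\mathbf 1\{j\ge2\}-\chi(j)\big]+\alpha_n\big[\chi(0)-\chi(j)\big].$$

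Apply stationarity to the function equal to $\chi$ on level $n$ and zero elsewhere. Using (23) for the inflow from level $n+1$, we obtain

$$F_n(\chi)=-\sum_j\pi_n(j)B_n\chi(j).$$

Now fix $y$, with its values $\alpha,\beta,g,s,z$, and put $g'=g-s=\beta+\alpha z$. Let $B$ be $B_n$ with the constant rates $\alpha$ and $\beta$. Choose $\chi(0)=1/g$ and $\chi(j)=f_{s,g'}(j)$ for $j\ge1$. Then

$$B\chi(j)+z\alpha\chi(j+1)=0\qquad(j\ge0).$$

Indeed, for $j\ge1$ the left side is $(G_{g'}-s)f_{s,g'}(j)+\alpha/g$. For $j=0$ it is $g'd_{s,g'}(0)-\beta/g$. By (16), both equal $H(s,g')-\beta/g=0$.

Suppose $|n/M-y|\le\varepsilon$. Since $\chi$ is increasing on $j\ge1$,

$$|B_n\chi(j)-B\chi(j)|\le C\varepsilon\,\chi(j+1)+aj\,d_{s,g'}(j)/M.$$

The last term is $o(1)$ uniformly for $j\le M$, because $s>-1$. Also $1/C\le\chi(j)\le CM$ for $1\le j\le M$. These bounds are uniform for $y$ in compact subsets of $(0,1)$. Consequently,

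$$F_n(\chi)=z\,\big(1+O(\varepsilon)+o(1)\big)F_{n+1}(\chi),\qquad \ln F_{n+1}(\chi)=\ln\Pr[N=n]+O(\ln M).$$

Split the levels between $n$ and $n'$ into $O(1/\varepsilon)$ blocks of length at most $\varepsilon M$, and use one value of $y$ in each block. This gives a Riemann sum for (13), with error $O(\varepsilon)+o(1)$. Let $M\to\infty$ and then $\varepsilon\to0$.

*3) Part (ii).* The function $I$ is continuous on $[a_1,a_2]$. Between $y_-$ and $y_+$, we have $b<0$ at $a=a_1$ and $b>0$ at $a=a_2$. Hence $I(a_1)>0>I(a_2)$.

Let $a<\tilde a$ be close together in $(a_1,a_2)$, and mark quantities at $\tilde a$ with a tilde. Since $\tilde z<z$, the equilibria are ordered as $y_-<\tilde y_-<\tilde y_0<y_0<y_+<\tilde y_+$. The signs of $\ln z$ and $\ln\tilde z$ then give

$$I(\tilde a)\le\int_{\tilde y_-}^{y_+}\ln\tilde z<\int_{\tilde y_-}^{y_+}\ln z\le I(a).$$

So $I$ is strictly decreasing and has a unique zero.

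*4) Part (iii).* Transmissions start at rate at most $a$ and end at rate $T$. Hence $\mathrm E[T]\le a$, and $(N/M,T)$ is tight. Let $(Y,J)$ be a limit point.

Stationarity applied to $\varphi(N/M)f(T)$, with $\varphi$ smooth and $f$ finitely supported, gives $\mathrm E[\varphi(Y)G_{g(Y)}f(J)]=0$. Thus $J$ is $\mathrm{Poisson}(g(Y))$ given $Y$. Summing (23) against $\varphi(n/M)$ now gives $\mathrm E[\varphi(Y)b(Y)]=0$. Taking $\varphi=b$ shows that $Y$ is almost surely an equilibrium.

By the sign of $V'$ and part (ii), $y_*$ is the unique minimizer of $V$ among the equilibria. By (13), a small neighborhood of any other equilibrium has exponentially small probability. Hence $Y=y_*$. ∎

## Appendix E. Proof of Theorem 3

Let $c_r=\Gamma(r+1)\,g_*e^{-g_*}(1-e^{-g_*})$. We first show that, if $(r\kappa,r\theta)$ satisfies the hypotheses of Theorem 1(i), then

$$
\mathrm E[x_M^r]\to m(r):=\frac{c_r}{a\,[K(g_*,r\theta)-r\kappa]}.\tag{24}
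$$

In steps 1 to 3, $\mathcal A$ and $\mathcal L$ are formed with $(r\kappa,r\theta)$.

*1) Weighted balance.* For $\zeta\in\mathbb Q_M$, let $\eta_M(\zeta)=\mathrm E[x_M^r;\text{ state }\zeta]$. As in (6),

$$\eta_M(\zeta)=\nu\,\mathrm E^0\big[\xi^r(-\mathcal A)^{-1}(Z,\zeta)\big].$$

Hence, for every $W$,

$$
\sum_\zeta\eta_M(\zeta)\,M\mathcal AW(\zeta)=-M\nu\,\mathrm E^0[\xi^rW(Z)].\tag{25}
$$

Taking $W$ from (21) shows that $\eta_M$ has mass $O(1)$ on $\mathsf e$-states and $O(1/M)$ on $\mathsf u$-states. Let $\eta$ be a weak limit point of its image under $y=n/M$.

*2) The limit equation.* Take $W$ from Lemma 2, with any $\varphi\in C^2$ and $\delta=0$. By the mass bounds, the left side of (25) tends to $\int\mathcal L\varphi\,d\eta$ along the subsequence.

By symmetry, the tagged source is in $\mathsf c$ with probability $1-N/M$ given $(N,T)$. Theorem 2 therefore gives $M\nu\to\alpha(y_*)=g_*e^{-g_*}$. It also shows that, at the start of an episode, $(n/M,j)$ converges in law to $(y_*,\mathrm{Poisson}(g_*))$.

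During the stay in $\mathsf m$, the value $n/M$ changes by $o(1)$ in probability, and the jump rates of $j$ converge to those of $G_{g_*}$. The length $\xi$ is set by independent clocks. So, given $\xi$, the state $Z$ is an $\mathsf e$-state with probability tending to $1-e^{-g_*}$. The $\mathsf u$-states contribute $O(M^{\gamma-1})$, as in Appendix C. We obtain

$$
\int\mathcal L\varphi\,d\eta=-c_r\,\varphi(y_*)\qquad\text{for all }\varphi\in C^2[0,1].\tag{26}
$$

*3) Uniqueness.* The measure with mass $m(r)$ at $y_*$ solves (26). Let $\tilde\eta$ be its difference from $\eta$. The flow $Y_t$ of $\dot y=b(y)$ preserves $[0,1]$. Define

$$P_t\varphi(y)=\varphi(Y_t(y))\exp\int_0^ta\big[r\kappa-K(g(Y_v(y)),r\theta)\big]dv.$$

This semigroup preserves $C^2$, and $\partial_tP_t\varphi=\mathcal LP_t\varphi=P_t\mathcal L\varphi$. Hence $\int P_t\varphi\,d\tilde\eta$ is constant in $t$.

Appendix C provides $\varphi_0\ge1$ with $\mathcal L\varphi_0\le-c\varphi_0$. Thus $|P_t\varphi|\le\|\varphi\|_\infty e^{-ct}\varphi_0\to0$, and so $\tilde\eta=0$. State $\mathsf m$ contributes only $O(1/M)$ to (6). This proves (24), and the case $r=1$ is the last claim of the theorem.

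*4) The limit law.* Since $K(g_+,0)>0$, (24) holds for all $r$ in some interval $(0,r_0)$, whatever $\kappa$ and $\theta$ are. So $x_M$ is tight. By uniform integrability, every limit point $X$ has $\mathrm E[X^r]=m(r)$ on $(0,r_0)$. A two-sided Laplace transform on an interval determines the law of $\ln X$ on $\{X>0\}$, and the remaining mass lies at zero. Hence $x_M$ converges in distribution.

Finally, suppose $\theta<\bar\theta(g_*)$ and $\kappa<K(g_*,\theta)$. By monotonicity of $K$, the function $m$ is analytic near $(0,1]$. So is $m(r)-\mathrm E[X^r;0<X\le1]$, which equals $\mathrm E[X^r;X>1]$ for small $r$.

We use Landau's theorem [16, Ch. II, Theorem 5b]: the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, when that is finite. Applied to the law of $\ln X$ on $\{X>1\}$, it shows that $\mathrm E[X^r;X>1]$ is finite beyond $r=1$. The identity theorem now gives $\mathrm E[X]=m(1)$. ∎

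## Appendix F. Derivations of Corollary 2

*1) The load $a_1$.* The local minimum of $A$ is at the point $\hat g>2$ with $(q/p)(\hat g-1)e^{-\hat g}=1$. Hence $\hat g=L+\ln L+o(1)$ and $a_1=\hat g^2/(\hat g-1)=\hat g+1+o(1)$.

If $a=O(L^2)$, then $A(1)>a$, so $g_-<1$. Equation (4) then gives $g_-\le epa/q$, and hence $ae^{-g_-}=a-o(1)$. This gives the first supremum, and also the third once (15) is proved.

For $a>a_1$, we have $ae^{-g_+}=A(g_+)e^{-g_+}$. This decreases in $g_+$, which ranges over $(\hat g,\infty)$. The second supremum is therefore $a_1e^{-\hat g}\sim p$.

*2) The load $a_*$.* Fix $c>0$ and take $a=cL^2/\ln L$, which lies in $(a_1,a_2)$ for small $p$. The middle root $g_0=g(y_0)$ lies in $(1,\hat g)$, so (4) gives $g_0=L+O(\ln L)$. Thus $y_0\to0$. Also $y_+\to1$, because $b(y)>0$ eventually for each fixed $y\in(0,1)$.

Let $g'=g-s$, $J\sim\mathrm{Poisson}(g')$ and $\sigma=\mathrm E[\mathbf 1\{J\ge1\}/(J+s)]$. Since $s=\alpha(1-z)$, the first formula in (22) turns the equation for $s$ into

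$$
1=\frac{ge^{-g'}}{\alpha}+(1-z)\,g\sigma.\tag{27}
$$

On $(y_-,y_0)$ we have $-1<s<0$, $ge^{-g}>\alpha$ and $1<z<1+1/\alpha$. For $g\ge1$, the quantity $g\sigma$ is bounded below by a positive constant. It is also bounded above if $s\ge-1/2$, while $s<-1/2$ implies $z>1/(2\alpha)$. In either case, (27) gives

$$\ln z=\ln(ge^{-g}/\alpha)+O(1)=L-g+O(\ln L).$$

For $g<1$ we have $0<\ln z=O(L)$. Since $dy=dg/(qa)$,

$$\int_{y_-}^{y_0}\ln z\,dy=\frac{L^2/2+O(L\ln L)}{qa}=\Big(\frac1{2c}+o(1)\Big)\ln L.$$

On $(y_0,y_+)$ we have $0<s<pa\to0$ and $g\ge g_0\to\infty$. Expanding $1/(J+s)$ about the mean $g$ of $J+s$ gives $g\sigma=1+1/g+O(g^{-2})$. By (27),

$$z=\frac{g\sigma-1+ge^{-g'}/\alpha}{g\sigma}.$$

Hence $1/(2a)\le z<1$ on the whole interval, and $z=O(1/a)$ on each compact subset of $(0,1)$. Therefore

$$\int_{y_0}^{y_+}\ln z\,dy=-(1+o(1))\ln a=-(2+o(1))\ln L.$$

Adding the two integrals gives $I(a)=\big(1/(2c)-2+o(1)\big)\ln L$. This is eventually positive for $c<1/4$ and negative for $c>1/4$. Theorem 2(ii) now gives (15). ∎
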